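# On sign matrices, projection profile, and the entropy of correlated bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection profile of Garg, Har-Peled and Roth measures how often a random projection to $k$ dimensions changes the decision of a linear classifier. We determine what happens when the Gaussian entries of the projection are replaced by random signs. A point of margin $\nu$ then changes sides with probability at most $e^{-k\psi(\nu)}$, where $\psi(\nu)=\ln 2-H(\frac{1+\nu}{2})$, and this exponent is exact at every margin. The proof rests on a sharp inequality between the entropy of a random sign vector and the determinant of its correlation matrix. Although signs reduce the variance, their worst-case exponent is strictly smaller than the Gaussian one. We show that the same holds for every non-Gaussian distribution of entries. We also find the asymptotically exact exponent of sparse sign matrices for small margins, uniformly in the sparsity.

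## 1 Introduction

Random projection is a standard way to explain why learning in high dimension is possible. If most points are far from a separating hyperplane, then the points and the hyperplane can be projected to a few dimensions with little change in the classification. Garg, Har-Peled and Roth [GHR02] turned this into a complexity measure. The *projection profile* $a_k(\mathcal D,h)$ is the expected fraction of a distribution $\mathcal D$ on which a classifier $h$ changes its decision when both are multiplied by a random $k\times n$ matrix.

For a Gaussian matrix this quantity is well understood. The probability that a point changes sides depends only on its margin $\nu$ and is known exactly [DK13]. It decays like $e^{-kg(\nu)}$, where

$$g(\nu)=\frac12\ln\frac1{1-\nu^2}=\frac{\nu^2}{2}+\frac{\nu^4}{4}+\frac{\nu^6}{6}+\cdots .$$

After their Lemma 3.7, the authors of [GHR02] remark that their variance estimate can be improved by using the $\pm1$ matrices of Achlioptas [Ach03]. Signs do reduce the variance of the projected inner product, for every classifier and every point of nonzero margin. We ask whether they improve the profile itself, and which distribution of entries is best. The difficulty is that rotation invariance is lost, so one has to optimize over all pairs of vectors in all dimensions. The best explicit bound stated for this problem that we know of is $e^{-k\nu^2/8}$ [Kab15, KD17].

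We show that the worst-case exponent of sign matrices is exactly

$$\psi(\nu)=\frac{1+\nu}2\ln(1+\nu)+\frac{1-\nu}2\ln(1-\nu)=\sum_{j\ge1}\frac{\nu^{2j}}{2j(2j-1)}=\frac{\nu^2}{2}+\frac{\nu^4}{12}+\cdots .$$

The two exponents are closely related. If $p=(1+\nu)/2$, then $g$ is the divergence $\mathrm{KL}(\frac12\,\|\,p)$ and $\psi$ is $\mathrm{KL}(p\,\|\,\frac12)$. In particular $\nu^2/2<\psi(\nu)<g(\nu)$. So signs obey the familiar Gaussian bound $e^{-k\nu^2/2}$, but in the worst case they are exponentially worse than Gaussians at every margin.

The main tool is an inequality of independent interest. Among random sign vectors whose correlation matrix has a given determinant, the entropy is largest when two coordinates are correlated and everything else is independent.

The extremal classifier and point are supported on two coordinates, and the same pair answers the related questions. It shows that the Gaussian is the only optimal distribution of entries. It is asymptotically extremal for the sparse matrices of Kane and Nelson [KN14]. It also shows that any distribution on sign matrices with an exponent better than $\psi$ would give codes beyond the Gilbert–Varshamov bound.

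Section 3 proves the bounds for dense and sparse sign matrices. Section 4 considers other matrices and compares the results with earlier work.

## 2 Preliminaries

Throughout, $h,x\in\mathbb R^n$ are unit vectors and $\nu=h^Tx$. Replacing $x$ by $-x$ if necessary, and leaving out the trivial cases, we assume $0<\nu<1$. Logarithms and entropies are natural. We write

$$p=\frac{1+\nu}2,\qquad q=\frac{1-\nu}2,\qquad \Lambda=\ln\frac pq=2\psi'(\nu).$$

Let $u$ and $v$ be the unit vectors in the directions of $h+x$ and $h-x$. They are orthogonal, $h=\sqrt p\,u+\sqrt q\,v$, and $x=\sqrt p\,u-\sqrt q\,v$. For every symmetric matrix $M$,

$$h^TMx=p\,u^TMu-q\,v^TMv.\tag{1}$$

**Definition 2.1 (Flip)** A $k\times n$ matrix $R$ *flips* the pair $(h,x)$ if $(Rh)^T(Rx)\le0$. For a family of random matrices indexed by $k$, the *exponent* of the pair is $\lim_{k\to\infty}-\frac1k\ln\Pr[R\text{ flips }(h,x)]$.

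Scaling $R$ has no effect on flips, so we do not normalize it.

**Definition 2.2 (Sign matrices)** A *sign matrix* has independent entries, uniform in $\{-1,1\}$. A *sparse sign matrix with block size $d$* has $k=sd$ rows, divided into $s$ blocks of $d$ rows. In each block, each column has one nonzero entry, equal to $\pm1$. All positions and signs are uniform and independent.

Block size $d=1$ gives the sign matrix, and $s=1$ gives feature hashing.

**Definition 2.3 (Planar pair)** The *planar pair* of margin $\nu$ is given by $u=(e_1-e_2)/\sqrt2$ and $v=(e_1+e_2)/\sqrt2$.

If $a,b$ are the first two columns of $R$, then by (1) the planar pair satisfies

$$(Rh)^T(Rx)=\frac\nu2\left(\|a\|^2+\|b\|^2\right)-a^Tb.\tag{2}$$

We use the following classical results.

**Theorem 2.4** *Let $W,W_1,W_2,\dots$ be i.i.d. real random variables and $S_k=W_1+\dots+W_k$.*

*(a) (Cramér–Chernoff; see [Bah71].) Let $z=\inf_{\lambda\ge0}Ee^{-\lambda W}$. Then $\Pr[S_k\le0]\le z^k$ and $\Pr[S_k\le0]^{1/k}\to z$. No moment assumption is needed.*

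*(b) (Kolmogorov–Rogozin [Rog61].) Suppose that $\Pr[W\in I]\le1-c$ for every interval $I$ of length $\ell$. Then $\Pr[S_k\in I']\le C\ell'/(\ell\sqrt{ck})$ for every interval $I'$ of length $\ell'\ge\ell$, where $C$ is an absolute constant.*

**Theorem 2.5 ([Bon70])** *If $Y$ is a polynomial of degree at most two in independent uniform signs, then $\|Y\|_j\le(j-1)\|Y\|_2$ for all $j\ge2$.*

When the rows of $R$ are i.i.d. copies of a vector $r$, the product $(Rh)^T(Rx)$ is a sum of $k$ independent copies of

$$W=(r^Th)(r^Tx)=p\,(r^Tu)^2-q\,(r^Tv)^2 .$$

We put $Z(\lambda)=Ee^{-\lambda W}$. For a standard Gaussian $r$ we have $Z(\lambda)=[(1+2\lambda p)(1-2\lambda q)]^{-1/2}$ when $2\lambda q<1$. The minimum is $\sqrt{1-\nu^2}$, at $\lambda=\nu/(1-\nu^2)$, which gives the exponent $g(\nu)$.

For a vector of signs, $W=\nu+\sum_{i<j}A_{ij}r_ir_j$ with $A_{ij}=h_ix_j+h_jx_i$. Its variance is

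$$\sigma^2=\sum_{i<j}A_{ij}^2=1+\nu^2-2\sum_ih_i^2x_i^2,\tag{3}$$

which is less than the Gaussian value $1+\nu^2$ (see also [LHC06]).

## 3 An Entropy based Bound

For a sign matrix, (2) says that the planar pair is flipped exactly when the first two columns agree in at least $pk$ places. Our main result is that, up to a constant factor, no pair in any dimension is flipped more often.

**Theorem 3.1** *Let $R$ be a $k\times n$ sign matrix.*

*(a) For all $k$, $n$ and all pairs of margin $\nu$,*

$$\Pr[R\text{ flips }(h,x)]\le e^{-k\psi(\nu)}.$$

*(b) For every $\nu_0<1$ there are $c,C>0$, depending only on $\nu_0$, such that the following holds for all $k$ and all $\nu\le\nu_0$. Every pair of margin $\nu$ is flipped with probability at most*

$$C\,\frac{e^{-k\psi(\nu)}}{1+\nu\sqrt k},$$

*and the planar pair is flipped with probability at least $c\,e^{-k\psi(\nu)}/(1+\nu\sqrt k)$.*

Integrating (a) bounds the projection profile of sign matrices in terms of the margin distribution:

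$$a_k(\mathcal D,h)\le\int e^{-k\psi(|h^Tx|)}\,d\mathcal D(x).$$

### 3.1 Proving the Entropy Bound

A flip requires the rows of $R$ to look like a sample from a distribution under which $W$ has nonpositive mean. We show that such a distribution has a correlation matrix of small determinant, and that a small determinant costs entropy.

For a distribution $Q$ on $\{-1,1\}^n$, let $D(Q)=n\ln2-H(Q)$ be its divergence from the uniform distribution. Let $M=E_Q[rr^T]$. This matrix is positive semidefinite with unit diagonal, so $0\le\det M\le1$.

**Lemma 3.2 (Entropy and determinant)** *For every distribution $Q$ on $\{-1,1\}^n$,*

$$D(Q)\ge\psi\left(\sqrt{1-\det M}\right).$$

*Equality is attained for every $n\ge2$ and every value of the determinant.*

*Proof:* Let $m_i=E_Q[r_i\mid r_1,\dots,r_{i-1}]$ and $\rho_i=(E_Qm_i^2)^{1/2}$. A sign with mean $m$ has entropy $\ln2-\psi(m)$. The power series of $\psi$ shows that $t\mapsto\psi(\sqrt t)$ is convex. By the chain rule and Jensen's inequality,

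$$D(Q)=\sum_iE_Q\,\psi(m_i)\ge\sum_i\psi(\rho_i).\tag{4}$$

The matrix $M$ is the Gram matrix of $r_1,\dots,r_n$ in $L^2(Q)$. Its determinant is therefore the product of the squared distances from each $r_i$ to the linear span of its predecessors. Each such distance is at least the distance from $r_i$ to the space of all functions of its predecessors. Hence

$$\det M\ge\prod_iE_Q(r_i-m_i)^2=\prod_i(1-\rho_i^2).\tag{5}$$

If some $\rho_i=1$, then (4) gives $D(Q)\ge\psi(1)$ and we are done. Otherwise put $\rho=\sqrt{1-\det M}$, so that (5) reads $g(\rho)\le\sum_ig(\rho_i)$.

Define $\Psi=\psi\circ g^{-1}$ on $[0,\infty)$. Its derivative at $g(t)$ is

$$\frac{\psi'(t)}{g'(t)}=\frac{(1-t^2)\operatorname{artanh}t}{t}=1-\sum_{j\ge1}\frac{2t^{2j}}{4j^2-1},$$

which is positive and decreasing in $t$. Thus $\Psi$ is increasing and concave with $\Psi(0)=0$, and so it is subadditive. It follows that

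$$\sum_i\psi(\rho_i)=\sum_i\Psi(g(\rho_i))\ge\Psi\Big(\sum_ig(\rho_i)\Big)\ge\psi(\rho).$$

For equality, let $r_1,r_3,\dots,r_n$ be independent and uniform, and let $r_2=r_1$ with probability $(1+\rho)/2$, independently of them. ∎

**Lemma 3.3** *If $E_QW\ge0$, then $D(Q)\ge\psi(\nu)-\Lambda\,E_QW$.*

*Proof:* Write the smallest and largest eigenvalues of $M$ as $\alpha(1-\theta)$ and $\alpha(1+\theta)$, with $0\le\theta\le1$. The largest is at least $1$, so $\alpha\ge1/2$.

The other $n-2$ eigenvalues sum to $n-2\alpha$. Since $y\le e^{y-1}$, their product is at most $e^{2-2\alpha}$. Therefore

$$\det M\le(1-\theta^2)\left(\alpha e^{1-\alpha}\right)^2\le1-\theta^2,$$

and Lemma 3.2 gives $D(Q)\ge\psi(\theta)$.

If $\theta\ge\nu$, this proves the claim. If $\theta<\nu$, then by (1),

$$E_QW=h^TMx\ge p\alpha(1-\theta)-q\alpha(1+\theta)=\alpha(\nu-\theta)\ge\frac{\nu-\theta}2 .$$

By convexity, $\psi(\theta)\ge\psi(\nu)-\frac\Lambda2(\nu-\theta)\ge\psi(\nu)-\Lambda E_QW$. ∎

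From now on $r$ is uniform, and $Q_\lambda$ denotes the distribution with density $e^{-\lambda W}/Z(\lambda)$ with respect to the uniform one.

**Lemma 3.4** *There is $\lambda\in[\nu/2,\Lambda]$ such that $Z(\lambda)\le e^{-\psi(\nu)}$.*

*Proof:* Let $\lambda$ minimize $Z$ on $[0,\Lambda]$. As $Z'(0)=-\nu<0$, we have $\lambda>0$. Put $t=E_{Q_\lambda}W=-Z'(\lambda)/Z(\lambda)$. Then $t\ge0$, and $t=0$ unless $\lambda=\Lambda$. By Lemma 3.3,

$$-\ln Z(\lambda)=D(Q_\lambda)+\lambda t\ge\psi(\nu)-(\Lambda-\lambda)t=\psi(\nu).$$

Jensen's inequality gives $Z(\lambda)\ge e^{-\lambda\nu}$, so $\lambda\ge\psi(\nu)/\nu\ge\nu/2$. ∎

*Proof of Theorem 3.1:* Part (a) follows from Lemma 3.4 and Theorem 2.4(a). In the rest of the proof, constants depend only on $\nu_0$.

*The upper bound in (b), for small variance.* Suppose $\sigma\le1/20$. By Theorem 2.5 and $j^j/j!\le e^j$,

$$Ee^{-2\nu(W-\nu)}\le1+\sum_{j\ge2}(2e\nu\sigma)^j\le1+0.15\,\nu^2 .$$

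Since $\psi(\nu)\le\nu^2\ln2$, we get $Z(2\nu)\le e^{-1.85\nu^2}\le e^{-\psi(\nu)-\nu^2}$. The bound follows because $e^{-k\nu^2}\le2/(1+\nu\sqrt k)$.

*The upper bound in (b), for large variance.* Suppose $\sigma>1/20$, and let $W'$ be an independent copy of $W$. Theorem 2.5 gives $E(W-W')^4\le81(2\sigma^2)^2$. By the Paley–Zygmund inequality, $|W-W'|\ge\sigma$ with probability at least $1/324$. By Chebyshev's inequality and $\sigma^2\le2$, we have $\Pr[W>51]\le2/2500$. Hence the event

$$|W-W'|\ge1/20,\qquad W\le51,\qquad W'\le51$$

has probability at least $10^{-3}$.

Take $\lambda$ from Lemma 3.4. Where $W\le51$, the density of $Q_\lambda$ is at least $e^{-51\Lambda}$. So under $Q_\lambda\otimes Q_\lambda$ the same event has probability at least a constant $c_0>0$. Consequently, under $Q_\lambda$, no interval of length $1/40$ contains $W$ with probability more than $\sqrt{1-c_0}$.

By Theorem 2.4(b), under $Q_\lambda^{\otimes k}$ every interval of length $1/\nu$ contains $S_k$ with probability at most $C_1/(\nu\sqrt k)$. Cut $(-\infty,0]$ into such intervals. As $\lambda\ge\nu/2$,

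$$\Pr[S_k\le0]=Z(\lambda)^k\,E_{Q_\lambda^{\otimes k}}\!\left[e^{\lambda S_k};\,S_k\le0\right]\le e^{-k\psi(\nu)}\,\frac{C_1}{\nu\sqrt k}\sum_{j\ge0}e^{-j/2}.$$

Together with (a), this gives the upper bound.

*The lower bound in (b).* Let $B\sim\mathrm{Bin}(k,p)$. The planar pair is flipped with probability

$$\Pr[\mathrm{Bin}(k,\tfrac12)\ge pk]=e^{-k\psi(\nu)}\,E\left[e^{-\Lambda(B-pk)};\,B\ge pk\right].$$

Put $w=\min(1/\nu,\sqrt k)\ge1$. The interval $[pk,\min(k,pk+w)]$ contains an integer and has length at least $qw$, so it contains at least $qw/2$ integers. For each such integer $j$, the standard estimate of binomial coefficients gives

$$\Pr[B=j]\ge\frac{e^{-k\,\mathrm{KL}(j/k\,\|\,p)}}{\sqrt{2k}}\ge\frac{e^{-1/(pq)}}{\sqrt{2k}}.$$

Also $\Lambda(j-pk)\le\Lambda/\nu$, which is bounded. The expectation is therefore at least a constant times $w/\sqrt k\ge1/(1+\nu\sqrt k)$. ∎

The proof of (a) did not use the orthogonality of $u$ and $v$. It thus also gives the exact worst-case exponent for reversing the order of two distances: for any unit vectors $u,v$ and any $\kappa>1$,

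$$\Pr\left[\|Rv\|^2\ge\kappa\|Ru\|^2\right]\le\exp\left(-k\,\psi\Big(\frac{\kappa-1}{\kappa+1}\Big)\right).$$

### 3.2 Sparse Sign Matrices

For small margins, the planar pair remains asymptotically extremal at every level of sparsity. The exponent is described by

$$\beta(\tau)=\sup_{\lambda\ge0}(\lambda\tau-\cosh\lambda+1)=\tau\operatorname{arsinh}\tau-\sqrt{1+\tau^2}+1 .$$

Note that $\beta(\tau)\le\tau^2/2$, and that $\beta(\tau)\sim\tau\ln\tau$ as $\tau\to\infty$.

**Theorem 3.5** *There is a function $\varepsilon(\nu)$, tending to $0$ as $\nu\to0$, with the following property. For every block size $d$, all $k=sd$ and $n$, and every pair of margin $\nu$, a sparse sign matrix satisfies*

$$\Pr[R\text{ flips }(h,x)]\le\exp\left(-(1-\varepsilon(\nu))\,k\,\frac{\beta(\nu d)}{d^2}\right).$$

*The exponent of the planar pair is at most $\frac{1}{1-\nu}\cdot\frac{\beta(\nu d)}{d^2}$.*

Each block contributes an independent copy of $\nu+Y$ to $(Rh)^T(Rx)$. Here $Y=\sum_{i<j}A_{ij}\,r_i^Tr_j$, and $r_i\in\mathbb R^d$ now denotes column $i$ of the block. Let $\xi_1,\dots,\xi_n$ be independent, each equal to $1$ and to $-1$ with probability $1/(2d)$, and to $0$ otherwise. A single row contributes to $Y$ a copy of

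$$X=\sum_{i<j}A_{ij}\xi_i\xi_j .$$

By (3), $EX=0$ and $d^2EX^2=\sigma^2\le1+\nu^2$.

**Lemma 3.6** $Ee^{-\lambda Y}\le(Ee^{-\lambda X})^d$.

*Proof:* For $I\subseteq[n]$, let $z(I)$ be the mean of $\exp(-\lambda\sum_{i<j,\ i,j\in I}A_{ij}\omega_i\omega_j)$ over uniform signs $\omega$. This function increases with $I$, because averaging over one more sign multiplies the integrand by a hyperbolic cosine.

If $I_b$ is the support of row $b$ of the block, then $Ee^{-\lambda Y}=E\prod_{b\le d}z(I_b)$. The indicators of the events $i\in I_b$ are negatively associated [DR98]. So the expectation of a product of nonnegative increasing functions of disjoint groups of them is at most the product of the expectations. Finally, $Ez(I_b)=Ee^{-\lambda X}$. ∎

**Lemma 3.7** *For $0<\eta<1/4$ there is a constant $C_\eta$ such that, for all $d\ge2$ and $0\le\lambda\le(1-2\eta)\ln d$,*

$$E\left[X^2e^{\lambda|X|}\right]\le C_\eta\,d^{-2}e^{(1+\eta)\lambda}.$$

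*Proof:* Put $L=\ln d$. We first show that, for all $y\ge0$,

$$\Pr[\,|X|>1+\eta+y\,]\le C'_\eta\,d^{-2-(1-\eta)y}.\tag{6}$$

Let $X_v=(v^T\xi)^2-\sum_iv_i^2\xi_i^2$, and define $X_u$ in the same way. Then $X=pX_u-qX_v$ and $X_u,X_v\ge-1$. So it suffices to bound the upper tail of $X_v$ for an arbitrary unit vector $v$.

Suppose $y\ge1/\eta$. For $j\ge1$, the bounds $\binom{2j}{j}\ge4^j/(2\sqrt j)$ and $j!\ge\sqrt{2\pi j}\,(j/e)^j$ give

$$\frac{(4L)^j\,j!}{(2j)!}\le\Big(\frac{eL}{j}\Big)^j\le d .$$

Comparing power series, $Ee^{\theta\xi_i}\le e^{\theta^2/(4L)}$. Hence $\Pr[(v^T\xi)^2>t]\le2d^{-t}$. This proves (6) in this range, since $1+y\ge2+(1-\eta)y$.

Suppose $y<1/\eta$. Set $m=2+1/\eta$, $\zeta=\eta/(3\sqrt m)$ and $\delta=\zeta/m$. Call $i$ *heavy* if $|v_i|>\delta$. Let $N$ count the heavy $i$ with $\xi_i\ne0$, and split $v^T\xi=V_1+V_2$ into its heavy and light parts. There are at most $\delta^{-2}$ heavy indices, so

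$$\Pr[N>2+y]\le2^{1/\delta^2}d^{-2-y}.$$

For light $i$ we have $\cosh(Lv_i/\delta)-1\le d\,v_i^2/\delta^2$. Markov's inequality applied to $e^{\pm LV_2/\delta}$ therefore gives

$$\Pr[\,|V_2|>\zeta\,]\le2e^{1/\delta^2}d^{-m}\le2e^{1/\delta^2}d^{-2-y}.$$

By Cauchy–Schwarz, $V_1^2\le N\sum_{i\text{ heavy}}v_i^2\xi_i^2$, and this last sum is at most $1$. Outside the two events above we thus have $X_v\le1+y+2\sqrt m\,\zeta+\zeta^2\le1+y+\eta$. This completes the proof of (6).

Let $b=1+\eta$. The event $|X|\le b$ contributes at most $2d^{-2}e^{b\lambda}$ to the expectation in the lemma. By (6) and integration by parts, its complement contributes at most

$$C'_\eta\,d^{-2}e^{b\lambda}\left(b^2+\int_0^\infty\left(2(b+y)+\lambda(b+y)^2\right)e^{-\eta Ly}\,dy\right).$$

The bracket is bounded in terms of $\eta$ alone, because $\lambda\le L$ and $L\ge\ln2$. ∎

*Proof of Theorem 3.5:* Put $\tau=\nu d$. For $d=1$ the upper bound follows from Theorem 3.1, so let $d\ge2$. Define $T(\lambda)=d^2(Ee^{-\lambda X}-1)$. By Lemma 3.6, for every $\lambda\ge0$,

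$$\Pr[R\text{ flips }(h,x)]\le\left(e^{-\lambda\nu}(Ee^{-\lambda X})^d\right)^s\le\exp\Big(-\frac k{d^2}\big(\lambda\tau-T(\lambda)\big)\Big).$$

It suffices to show that $\sup_\lambda(\lambda\tau-T(\lambda))\ge(1-o(1))\beta(\tau)$ along every sequence of instances $(d,n,h,x)$ with $\nu\to0$. Passing to a subsequence, we may assume $\tau\to\tau_0\in[0,\infty]$.

*Case $\tau_0=0$.* Lemma 3.7 with $\eta=1/8$ gives $E[X^2e^{|X|/2}]=O(d^{-2})$. By Taylor's theorem, $T(\tau)\le\frac{\tau^2}{2}(1+\nu^2+O(\tau))$. The choice $\lambda=\tau$ gives at least $(1-o(1))\tau^2/2$, as required.

*Case $\tau_0=\infty$.* Fix $\eta$ and take $\lambda=(1-2\eta)\ln\tau$. Since $\tau\le d$, Lemma 3.7 applies and gives

$$T(\lambda)\le\lambda^2d^2E\left[X^2e^{\lambda|X|}\right]\le C_\eta\lambda^2\tau^{(1+\eta)(1-2\eta)}=o(\tau).$$

So $\lambda\tau-T(\lambda)\ge(1-2\eta-o(1))\beta(\tau)$, and $\eta$ was arbitrary.

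*Case $0<\tau_0<\infty$.* Here $d\to\infty$. Take $\lambda=\operatorname{arsinh}\tau_0$, and write

$$T(\lambda)=\sum_{l\ge2}\frac{(-\lambda)^l}{l!}\,d^2EX^l .$$

Lemma 3.7, applied at $2\lambda$, bounds the $l$-th term by $O(2^{-l})$ uniformly for large $d$. We may therefore take the upper limit term by term.

Each monomial in the expansion of $X^l$ corresponds to a multigraph with $l$ edges. The expectation of its product of $\xi$'s vanishes unless all degrees are even. In that case it equals $d^{-t}$, where $t$ is the number of vertices.

Graphs with $t=2$ occur only for even $l$, and their coefficients sum to $\sum_{i<j}A_{ij}^l\le\sigma^l$. For the other graphs, note that $|A_{ij}|\le w_iw_j$, where $w_i=(h_i^2+x_i^2)^{1/2}$ and $\sum_iw_i^2=2$. All degrees are at least two, so the absolute coefficients of all labelings of one shape sum to at most

$$\prod_{a}\sum_iw_i^{\deg a}\le2^l,$$

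where $a$ runs over the vertices of the shape. The number of shapes depends only on $l$. Thus graphs with $t\ge3$ contribute $O_l(1/d)$ to $d^2EX^l$. It follows that $\limsup T(\lambda)\le\cosh\lambda-1$, which settles this case.

*The planar pair.* By (2), each block contributes a copy of $\nu-\xi_1$. By Theorem 2.4(a), the exponent per block is the maximum over $\lambda\ge0$ of $\lambda\nu-\ln(1+y)$, where $y=(\cosh\lambda-1)/d$. At the maximizer, $\nu(1+y)=(\sinh\lambda)/d\ge y$. Hence $\ln(1+y)\ge y/(1+y)\ge(1-\nu)y$, and the maximum is at most

$$\frac{1-\nu}{d}\,\beta\Big(\frac{\tau}{1-\nu}\Big)\le\frac{\beta(\tau)}{(1-\nu)d}.$$

The last step uses $\beta(c\tau)\le c^2\beta(\tau)$ for $c\ge1$, which holds because $\beta'=\operatorname{arsinh}$ is concave on $[0,\infty)$. Dividing by $d$ gives the exponent per row. ∎

The theorem gives the price of sparsity. For small margins, keeping a fraction $1/d$ of the entries divides the worst-case exponent by $\tau^2/(2\beta(\tau))$, where $\tau=\nu d$. Sparsity is therefore asymptotically free exactly when $\nu d\to0$. At density $1/d=\nu$ it costs about $7\%$ in dimension, and at density $\nu/4$ about $52\%$.

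## 4 Analysis

One might hope that some other distribution of entries, perhaps one matching many Gaussian moments, attains the exponent $g(\nu)$. This is impossible even at a single margin.

**Theorem 4.1** *Let the entries of $R$ be i.i.d. with an arbitrary law $\mu$ on $\mathbb R$, and let $0<\nu<1$. Unless $\mu$ is a nondegenerate centered Gaussian, the exponent of the planar pair is strictly less than $g(\nu)$.*

*Proof:* If $\mu$ is the point mass at $0$, the exponent is $0$, so assume that it is not. By (2), $W=\frac\nu2(a^2+b^2)-ab$, where $a,b$ are independent with law $\mu$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. The density of $N(\rho a,1-\rho^2)$ with respect to $\gamma$ is the Mehler kernel

$$K_\rho(a,y)=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho ay-\rho^2(a^2+y^2)}{2(1-\rho^2)}\right).$$

It satisfies $\int K_\rho(a,y)K_\rho(b,y)\,d\gamma(y)=K_{\rho^2}(a,b)$.

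Write $\lambda=t^2\nu/(1-\nu^2)$ with $t\ge0$. Then $e^{-\lambda W}=\sqrt{1-\nu^2}\,K_\nu(ta,tb)$. By Tonelli's theorem,

$$Z(\lambda)=\sqrt{1-\nu^2}\int f_t^2\,d\gamma,\qquad f_t(y)=E\,K_{\sqrt\nu}(ta,y).$$

Here $f_t$ is the density with respect to $\gamma$ of $U_t=t\sqrt\nu\,a+\sqrt{1-\nu}\,G$, where $G$ is an independent standard Gaussian.

We have $\int f_t^2\,d\gamma\ge1$, with equality only if $U_t$ is standard Gaussian. By characteristic functions, that would force $ta$ to be standard Gaussian. So $Z(\lambda)>\sqrt{1-\nu^2}$ for every $\lambda\ge0$.

It remains to show that the infimum of $Z$ is attained. By Fatou's lemma, $Z$ is lower semicontinuous. For every $y_0>0$, Cauchy–Schwarz gives

$$\liminf_{t\to\infty}\int f_t^2\,d\gamma\ge\liminf_{t\to\infty}\frac{\Pr[\,|U_t|>y_0]^2}{\Pr[\,|G|>y_0]}\ge\frac{\Pr[a\ne0]^2}{\Pr[\,|G|>y_0]}.$$

Letting $y_0\to\infty$ shows that $Z(\lambda)\to\infty$. Hence $\inf Z>\sqrt{1-\nu^2}$, and Theorem 2.4(a) completes the proof. ∎

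For sign matrices, the loss occurs only if both the classifier and the point have heavy coordinates.

**Proposition 4.2** *For every $\nu$ and $\eta>0$ there is $\delta>0$ with the following property. If $\|h\|_\infty\le\delta$, then for every $x$ of margin $\nu$ and every $k$, a sign matrix flips $(h,x)$ with probability at most $e^{-k(g(\nu)-\eta)}$.*

*Proof:* Let $\lambda=\nu/(1-\nu^2)$ and take any sequence of pairs with $\delta\to0$. It suffices to find a subsequence along which $\lim Z(\lambda)\le\sqrt{1-\nu^2}$.

Let $J=\{i:x_i^2>\delta\}$. Then $|J|\le1/\delta$, so the restriction of $h$ to $J$ satisfies $\|h_J\|^2\le\delta$. Along a subsequence, $\|x_J\|^2\to t$ and $r^Tx_J$ converges in law to a variable $X_0$ with $Ee^{\theta X_0}\le e^{\theta^2t/2}$.

By the Lindeberg central limit theorem for the remaining coordinates, $(r^Th,r^Tx)$ converges in law to $(G_1,G_2+X_0)$. Here $(G_1,G_2)$ is centered Gaussian and independent of $X_0$, with variances $1$ and $1-t$ and covariance $\nu$.

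The variables $e^{-\lambda W}$ are bounded in $L^2$, because $e^{-2\lambda W}\le\exp(\frac{\nu}{1+\nu}(r^Tv)^2)$ and $\frac\nu{1+\nu}<\frac12$. Thus $Z(\lambda)\to Ee^{-\lambda G_1(G_2+X_0)}$. Replacing $X_0$ by an independent $N(0,t)$ variable can only increase this expectation, and gives the Gaussian value $\sqrt{1-\nu^2}$. ∎

One can also try to improve on $\psi$ by making the signs dependent.

**Proposition 4.3** *Let $R$ be any random $k\times n$ matrix with entries in $\{-1,1\}$, where $n\ge2$.*

*(a) If the rows are i.i.d., some pair of margin $\nu$ is flipped with probability at least $\Pr[\mathrm{Bin}(k,\frac12)\ge pk]$.*

*(b) If $n\ge1/\delta$ and every pair of margin $\nu$ is flipped with probability at most $\delta$, then there is a binary code of length $k$ and minimum distance more than $qk$ with at least $1/(2\delta)$ words.*

*Proof:* For (a), replace $e_2$ by $-e_2$ in the planar pair if necessary. We may then assume that the first two entries of a row agree with probability at least $1/2$, and the claim follows from (2).

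For (b), keep $N=\lceil1/\delta\rceil$ columns. Applying (2) to any two of them shows that they are within Hamming distance $qk$ with probability at most $\delta$. So some outcome has at most $\delta\binom N2\le N/2$ close pairs. Delete one column from each close pair. ∎

The Gilbert–Varshamov rate at relative distance $q$ is exactly $\psi(\nu)/\ln2$. By (b), any distribution on $\pm1$ matrices that improves on the exponent $\psi(\nu)$, uniformly in $n$, gives an exponential improvement of that bound.

### 4.1 Comparison with Earlier Bounds

Lemma 3.2 of [GHR02] has the exponent $\nu^2/(8(2+\nu)^2)$. Durrant and Kabán [DK13] computed the Gaussian flipping probability exactly. Kabán [Kab15] and Kabán and Durrant [KD17, Lemma 1.3] obtained the exponent $\nu^2/8$ for a class of subgaussian matrices that includes signs.

A further bound can be read off from [Ach03]. A flip forces $\|Ru\|^2\le(1-\nu)k$ or $\|Rv\|^2\ge(1+\nu)k$, and this gives the exponent $\nu^2/4-\nu^3/6$.

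| Exponent | $\nu=0.1$ | $\nu=0.5$ | $\nu=0.9$ |
|---|---|---|---|
| Gaussian, bound of [GHR02] | 0.000283 | 0.0050 | 0.012 |
| Signs, bound of [Kab15, KD17] | 0.001250 | 0.0313 | 0.101 |
| Signs, bound from [Ach03] | 0.002333 | 0.0417 | 0.081 |
| **Signs, exact (Theorem 3.1)** | **0.005008** | **0.1308** | **0.495** |
| Gaussian, exact [DK13] | 0.005025 | 0.1438 | 0.830 |

For dense signs and $\nu\to0$, Bernstein's inequality with the variance (3) already gives $\nu^2/2-O(\nu^3)$. That error term is larger than the whole difference $g-\psi\approx\nu^4/6$, so such an argument cannot compare the two kinds of matrices. Theorem 3.1 has no error term in the exponent and covers every margin.

Other precise results for sign matrices concern different quantities. Skorski and Temperoni [ST23] give sharp moment bounds for the length of one projected vector. Fey, van der Hofstad and Klok [FHK08] study large deviations of the smallest and of the largest eigenvalue of a sample covariance matrix. A flip depends on the ratio of two lengths, and in the extremal case a single event distorts both.

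For sparse matrices, the analyses in [KN14, Jag19] determine the required dimension and sparsity up to constant factors. Theorem 3.5 identifies the function $\beta$ and the leading constant for flips.

Several of our steps use known ideas. Bounding entropy on the cube one coordinate at a time is the method of [IMR14]. Wainwright and Jordan [WJ06] bound the entropy of signs by a log-determinant through a Gaussian comparison, but their bound is not tight even for the uniform distribution. Recovering the polynomial factor by tilting follows the tradition of [Tal95]. Separating the rows of a hashing matrix by a correlation inequality goes back to [DKS10], and vectors with two nonzero coordinates are standard hard instances for hashing [KN14]. The second-moment identity in Theorem 4.1 is familiar from hypothesis testing [IS03]. The link between dimension reduction and codes appears in [Alo03].

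## 5 Conclusions

Replacing Gaussian entries by signs changes the worst-case exponent of the projection profile from $\mathrm{KL}(\frac12\,\|\,p)$ to $\mathrm{KL}(p\,\|\,\frac12)$. The loss is slight at small margins, is caused by two correlated columns, and is shared by every non-Gaussian distribution of entries.

Three questions are left open. The constants in Theorem 3.1(b) depend on $\nu_0$, and we have not determined the polynomial factor when $\nu\to1$ with $k$. We have shown that the planar pair is extremal for general sparse matrices only as $\nu\to0$. Finally, we do not know whether Proposition 4.3(b) has a converse, that is, whether better codes would give better sign matrices.
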